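\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\tE}{\widetilde{\mathcal{E}}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\sign}{\mathrm{sign}}

\title{False Positive Control for Transelliptical Graphical Models up to $\log p=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening the edges of a graph on $p$ nodes calls for tests at levels near $p^{-2}$. We show that empirical likelihood supplies such tests whenever $\log p=o(n)$. For every smooth, nondegenerate function of bounded U-statistics, the tail of the signed root statistic at $x$ equals the normal tail up to a relative error $O(x/\sqrt n)$, uniformly in the distribution of the data. The resulting test is asymptotically most powerful at every level $e^{-o(n)}$. Earlier calibration results reach $\log p=o(n^{1/3})$ for studentized statistics and $\log p=o(n^{1/2})$ for the bootstrap. Applied to Kendall's tau, our theorem gives sure screening with a prescribed expected number of false edges. We also show that the jackknife threshold previously proposed for this purpose fails once $\log p$ is of order $\sqrt n$, and we find the factor by which it fails.

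\noindent{\small\textit{some key words:} Empirical Likelihood; Kendall's tau; Moderate Deviations; Multiple Testing; Sure Screening}
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_p)^T$ be a random vector whose dependence is described by an undirected graph with edge set $\cE$, and suppose that we observe $n$ independent copies of $X$. A screening rule keeps the pairs of nodes for which some statistic is large. If it is to admit only $f$ false edges on average, each pair must be tested at a level near $2f/p^2$. A central limit theorem says nothing at such a level. One needs the tail of the statistic, with small \emph{relative} error, at about $2\sqrt{\log p}$ standard deviations.

\citet{luo14} introduced graphical sure screening (GRASS), which thresholds sample correlations. \citet{xie22} extended it to the transelliptical family of \citet{liu12} by means of Kendall's tau. They proved the sure screening property for $\log p\asymp n^\xi$, where $\xi$ can be arbitrarily close to one. They also stated that a jackknife threshold controls false positives over the same range. Their argument for this last claim applies a central limit theorem at a diverging point.

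The known tail approximations stop far short of that range. For studentized U-statistics, the normal tail is relatively accurate up to $o(n^{1/6})$ standard deviations \citep{vv85,sz16}, which corresponds to $\log p=o(n^{1/3})$. \citet{fhy07} asked how many simultaneous tests of means can be calibrated. They obtained $\log p=o(n^{1/3})$ for normal calibration and $\log p=o(n^{1/2})$ for the bootstrap. \citet{ls14} found the same two exponents for the false discovery rate, and showed that the first is sharp.

In this paper we reach $\log p=o(n)$. We replace the studentized statistic by the signed root $R_n$ of the empirical likelihood ratio \citep{owen88,wdb96}. For any smooth, nondegenerate function of bounded U-statistics, we prove that under the null hypothesis
\begin{equation}\label{intro}
\Pr(R_n>x)=\{1-\Phi(x)\}\{1+O(x/\sqrt n)\},\qquad 1\le x\le c\sqrt n .
\end{equation}
This requires no resampling, no symmetry and no density. It covers Kendall's tau and the latent partial correlations of a transelliptical model. We also prove that no valid test of the same hypothesis has asymptotically larger power, at any level $e^{-o(n)}$.

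The closest earlier results concern likelihood ratios. Sharp tail approximations are classical in parametric models \citep{wood78}. \citet{myk95,myk99} represented empirical likelihood for a linear estimating equation as a parametric ``dual'' likelihood, and related the cumulants and large deviations of its signed root to the Bartlett identities. His work anticipates \eqref{intro} for a mean, and our change of measure is his dual family. \citet{kit01}, following \citet{hoef65}, established optimality for moment restrictions on the logarithmic scale. To our knowledge, neither the uniform bound \eqref{intro} for nonlinear functionals nor optimality of the power itself at these levels was known.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} states the main theorems and then determines where the jackknife threshold breaks down. Section~\ref{sec:means} treats unbounded data in the setting of \citet{ls14}, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

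\section{Preliminaries}\label{sec:prelim}

We write $Pg=\int g\,dP$, $P^m$ for the $m$-fold product of $P$, and $\bPhi=1-\Phi$. The observations $Y_1,\ldots,Y_n$ are independent and identically distributed, with empirical distribution $P_n$.

\begin{definition}
The vector $X$ is transelliptical if $(f_1(X_1),\ldots,f_p(X_p))^T\stackrel d=r\Sigma^{1/2}U$ for some strictly increasing functions $f_j$. Here $\Sigma=(\rho_{jj'})$ is a positive definite correlation matrix, $U$ is uniform on the unit sphere, and $r>0$ is independent of $U$.
\end{definition}

The edge set is $\cE=\{(j,j'):j<j',\ (\Sigma^{-1})_{jj'}\neq0\}$. The remaining pairs form $\cE^c$, and $\cE_j$ is the neighborhood of node $j$. Kendall's tau is the functional
\[
\tau_{jj'}(P)=P^2h_{jj'},\qquad h_{jj'}(y,y')=\sign\{(y_j-y_j')(y_{j'}-y'_{j'})\}.
\]

\begin{lemma}\label{lem:sine}\citep{liu12}
If $P$ is transelliptical, then $\rho_{jj'}=\sin\{\pi\tau_{jj'}(P)/2\}$.
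\end{lemma}

Our main theorems hold for the following class, on an arbitrary sample space.

\begin{definition}\label{def:smooth}
A smooth functional with bound $B\ge2$ is a map $T(P)=G\{H(P)\}$ with $H(P)=P^mh$. Here $h$ is a measurable symmetric kernel of order $m$, with values in the ball of radius $B$ in $\mathbb R^k$. The function $G:\mathbb R^k\to\mathbb R$ is twice continuously differentiable, and its gradient and Hessian have norm at most $B$ on that ball. The influence function and its variance are
\[
\psi_P(y)=m\,\nabla G\{H(P)\}^T\{P^{m-1}h(y,\cdot)-H(P)\},\qquad \sigma^2(P)=P\psi_P^2 .
\]
\end{definition}

\begin{remark}\label{rem:partial}
Let $\Sigma(P)$ have unit diagonal and off-diagonal entries $\sin\{\pi\tau_{jj'}(P)/2\}$. For a set $A$ of at most $d$ nodes other than $j$ and $j'$, let $T_{jj'|A}(P)$ be the minor of $\Sigma(P)$ with rows $(j,A)$ and columns $(j',A)$. This is a smooth functional whose bound depends only on $d$. For transelliptical $P$, it vanishes exactly when the latent partial correlation given $A$ vanishes. In particular, it vanishes if $(j,j')\in\cE^c$ and $A=\cE_j$.
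\end{remark}

\begin{definition}
For positive weights $w_1,\ldots,w_n$ with sum one, let $W$ place mass $w_i$ at $Y_i$. Define
\begin{equation}\label{EL}
\ell_n=\inf\Big\{-\sum_{i=1}^n\log(nw_i):\ T(W)=0\Big\},\qquad R_n=\sign\{T(P_n)\}\sqrt{2\ell_n},
\end{equation}
where the infimum of the empty set is $+\infty$.
\end{definition}

The constraint in \eqref{EL} is kept in its nonlinear form. Thus $R_n$ differs from the jackknife empirical likelihood statistic of \citet{jyz09}.

\section{Graphical Sure Screening by Empirical Likelihood}\label{sec:main}

\subsection{Proposed Approach}

Fix a target number $f>0$ of false edges, and put
\[
x_p=\Phi^{-1}\Big(1-\frac{f}{p(p-1)}\Big),\qquad\text{so that}\quad x_p^2=\{4+o(1)\}\log p .
\]
Let $R_{jj'}$ be the statistic \eqref{EL} for $T=\tau_{jj'}$. It depends only on the ranks. We estimate the edge set and the neighborhoods by
\[
\hE=\{(j,j'):j<j',\ |R_{jj'}|>x_p\},\qquad \hE_j=\{j'\ne j:|R_{jj'}|>x_p\}.
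\]
If non-edges may carry sizable marginal correlations, we add a second stage. Let $d$ bound the degree, and let $R_{jj'|A}$ be the statistic for $T_{jj'|A}$. Set
\[
\tE=\big\{(j,j')\in\hE:\ |R_{jj'|A}|>x_p\ \text{ for all }A\subseteq\hE_j\setminus\{j'\}\text{ with }|A|\le d\big\}.
\]
Like GRASS, the first stage performs $O(p^2)$ bivariate computations. Remark~\ref{rem:comp} in the Appendix explains how to solve the nonconvex problem \eqref{EL}.

\subsection{Theoretical Properties}

We begin with the main result.

\begin{theorem}\label{thm:tail}
Let $T$ be a smooth functional with bound $B$, and let the observations have a distribution $P$ with $\sigma(P)\ge1/B$. There is a constant $C=B^{a_0}$, where $a_0$ depends only on $m$ and $k$, such that the following hold for all $n$ and all $1\le x\le\sqrt n/C$.
\begin{itemize}
\item[(i)] If $|T(P)|\le1/n$, then
\[
\Big|\frac{\Pr(R_n>x)}{\bPhi(x)}-1\Big|\le\frac{Cx}{\sqrt n}.
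\]
\item[(ii)] If $|T(P)|\le x/\sqrt n$, then $\Pr(R_n>x)\le C\exp\{-x^2/2+Cx\sqrt n\,|T(P)|\}$.
\end{itemize}
The same bounds hold for $-R_n$.
\end{theorem}

The rate in (i) cannot be improved. For the mean of fair random signs, $R_n$ is an increasing function of a binomial count, and its tail near $x$ has jumps of relative size at least $cx/\sqrt n$.

The next theorem shows that the calibration costs no power.

\begin{theorem}\label{thm:power}
Fix a smooth functional $T$ with bound $B$, and let $1\le x_n=o(\sqrt n)$. Let $\varphi_n$ be any tests, possibly randomized, such that $\E_P\varphi_n\le\{1+o(1)\}\bPhi(x_n)$ uniformly over all $P$ with $T(P)=0$ and $\sigma(P)\ge1/(2B)$. Then
\[
\limsup_{n\to\infty}\ \sup_Q\,\big\{\E_Q\varphi_n-{\Pr}_Q(R_n>x_n)\big\}\le0,
\]
where the supremum is over all $Q$ with $T(Q)>0$ and $\sigma(Q)\ge1/B$.
\end{theorem}

By Theorem~\ref{thm:tail}, the test $\{R_n>x_n\}$ is itself one of the competitors. It is therefore asymptotically uniformly most powerful.

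We now turn to graphs. For the rest of this section, $X$ is transelliptical, $p\to\infty$ and $\log p=o(n)$. The constants $f$, $d$ and $B$ are fixed. The following three conditions are implied, for large $n$, by the hypotheses of Theorem 3 in \citet{xie22}.

\begin{assumption}\label{a1}
$\min_{(j,j')\in\cE}|\rho_{jj'}|\ge13\sqrt{\log p/n}$.
\end{assumption}
\begin{assumption}\label{a2}
For some fixed $\delta<1$, the largest eigenvalue of $\Sigma$ satisfies $n^2\Lambda_{\max}(\Sigma)\le p^{\delta}$.
\end{assumption}
\begin{assumption}\label{a3}
$\max_{(j,j')\in\cE^c}|\rho_{jj'}|=o(\sqrt{\log p/n})$.
\end{assumption}

\begin{theorem}\label{thm:graph}
Under Assumption~\ref{a1}, $\Pr(\cE\subseteq\hE)\ge1-p^{-2+o(1)}$. Under Assumptions~\ref{a2} and \ref{a3}, if $\tau_{jj'}$ has $\sigma(P)\ge1/B$ for every non-edge, then
\[
\E|\hE\cap\cE^c|=f\,\frac{|\cE^c|}{p(p-1)/2}+o(1).
\]
\end{theorem}

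A lower bound on the variance is customary in rank-based inference; see \citet{bk18}. For independent coordinates, $\sigma^2(P)=4/9$.

For graphs of bounded degree, the second stage removes Assumptions~\ref{a2} and \ref{a3}.

\begin{theorem}\label{thm:partial}
Suppose that Assumption~\ref{a1} holds and that the maximum degree is at most $d$. Suppose also that $T_{jj'|\cE_j}$ has $\sigma(P)\ge1/B$ for every non-edge. Then
\[
\E|\tE\cap\cE^c|\le f+o(1).
\]
Moreover, there is a constant $C_d$ with the following property. If $|T_{jj'|A}(P)|\ge C_d\sqrt{\log p/n}$ for all $(j,j')\in\cE$ and $|A|\le d$, then $\Pr(\cE\subseteq\tE)\ge1-p^{-2+o(1)}$.
\end{theorem}

\subsection{A Second Look at the Jackknife Threshold}

Fix a pair and write $h=h_{jj'}$. Let $\hat g_i=(n-1)^{-1}\sum_{i'\ne i}h(Y_i,Y_{i'})$ and $\hat\tau=n^{-1}\sum_i\hat g_i$. The rule of \citet{xie22} keeps the pair when $|J_n|>x_p$, where
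\[
J_n=\frac{2\sqrt n\,\sin(\pi\hat\tau/2)}{\pi\hat\omega},\qquad
\hat\omega^2=\frac{4(n-1)}{(n-2)^2}\sum_{i=1}^n(\hat g_i-\hat\tau)^2 .
\]
To describe the tail of $J_n$, put
\[
g(y)=Ph(y,\cdot),\quad v=Pg^2,\quad \gamma=g/\sqrt v,\quad \beta(y)=v^{-1}\!\int h(y,y')g(y')\,dP(y').
\]

\begin{theorem}\label{thm:jack}
Suppose that $\rho_{jj'}=0$ and $v\ge1/B$. Uniformly for $1\le x\le c\sqrt n$,
\[
\log\frac{\Pr(|J_n|>x)}{2\bPhi(x)}=\Gamma\,\frac{x^4}{n}+O\Big\{\frac{x}{\sqrt n}\Big(1+\frac{x^4}n\Big)\Big\},
\]
where $c>0$ and the implied constant depend only on $B$, and
\[
\Gamma=2-\tfrac12P\beta^2-P(\gamma^2\beta)-\tfrac1{12}P\gamma^4-\tfrac16\pi^2v .
\]
If $X_j$ and $X_{j'}$ are independent, then $\Gamma=13/20-\pi^2/54\approx0.467$.
\end{theorem}

For uncorrelated pairs, the jackknife threshold is therefore valid when $\log p=o(\sqrt n)$. Substituting $x=x_p$ shows that this range is sharp.

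\begin{corollary}\label{cor:fail}
If the coordinates of $X$ are independent, the expected number of edges selected by the jackknife threshold is
\[
f\exp\Big[\Big\{\frac{52}5-\frac{8\pi^2}{27}+o(1)\Big\}\frac{(\log p)^2}{n}+o(1)\Big].
\]
It tends to $f$ if and only if $\log p=o(\sqrt n)$.
\end{corollary}

The target false positive rate tends to zero, so its control must be understood in terms of the ratio to the target. In that sense, Theorem 3 of \citet{xie22} fails for $\xi\ge1/2$. Theorem~\ref{thm:graph} restores its conclusion for every $\xi<1$, with $R_{jj'}$ in place of $J_n$.

The inflation is visible in their Table 1. With $n=100$ and nominal rates $10^{-2}$, $10^{-3}$ and $10^{-4}$, Simulations B and D exceed the nominal rate by factors of about $1.1$, $1.4$ and $2$. The leading term $\exp(\Gamma x^4/n)$ gives $1.2$, $1.7$ and $2.9$. At this sample size only rough agreement can be expected.

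\section{Application to Large-Scale Testing of Means}\label{sec:means}

The constant in Theorem~\ref{thm:tail} is polynomial in $B$, so the theorem extends to light-tailed data by truncation. Consider $N$ independent samples, each of size $n$, of which $N_0$ come from distributions with mean zero. Clip every observation to $[-\log^2n,\log^2n]$. For each sample, compute $R_n$ for the mean and form the p-value $2\bPhi(|R_n|)$.

\begin{corollary}\label{cor:bh}
Fix $K>0$, $\xi<1$ and $0<\alpha\le0.3$. Suppose that every null distribution satisfies $\E e^{|Y|/K}\le2$ and $\mathrm{Var}(Y)\ge1/K$, and that $\log N\le n^\xi$. Then the procedure of \citet{bh95} at level $\alpha$ has false discovery rate $\{1+o(1)\}\alpha N_0/N$.
\end{corollary}

For comparison, the bootstrap result of \citet{ls14} for sub-Gaussian data requires $\log N=o(n^{1/2})$.

\section{Discussion}\label{sec:disc}

We have shown that false positives can be calibrated throughout the range $\log p=o(n)$, with a normal threshold and without loss of power. The barriers at $n^{1/3}$ and $n^{1/2}$ come from the choice of statistic.

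The results have limits. Theorem~\ref{thm:tail} treats one constraint at a time and excludes degenerate functionals. It needs bounded kernels, or light tails and truncation, whereas \citet{sz16} allow heavy tails. Theorem~\ref{thm:power} concerns the nonparametric hypothesis $T(P)=0$, and a test that is valid only for transelliptical distributions can be more powerful. Finally, we have not optimized the constants or run simulations, so the sample size at which the advantage appears remains to be studied.

\appendix
\section{Appendix}

Throughout, $C$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the total variation norm. By multilinearity and Taylor's theorem, any two distributions $P$ and $W$ satisfy
\begin{equation}\label{lip}
\begin{gathered}
|T(W)-T(P)|+\sup_y|\psi_W(y)-\psi_P(y)|\le C\|W-P\|,\\
|T(W)-T(P)-W\psi_P|\le C\|W-P\|^2 .
\end{gathered}
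\end{equation}
Pinsker's inequality gives $n\|W-P_n\|^2\le-2\sum_i\log(nw_i)$. Hence
\begin{equation}\label{pinsker}
|R_n|\ge c\sqrt n\,|T(P_n)|,
\end{equation}
and for Kendall's tau one can take $c=1/2$.

\subsection{Proof of Theorem~\ref{thm:tail}}

We tilt $P$ linearly in the direction of the influence function. Under the tilted distribution, $\{R_n>x\}$ nearly coincides with the event that the log likelihood ratio exceeds its mean. The main task is to bound the discrepancy between the two events.

In this subsection, $C$, $1/c$ and all implied constants are bounded by powers of $B$ whose exponents depend only on $m$ and $k$. Three small constants $c_0$, $d_0$ and $t_0$ are chosen in that order, and their reciprocals are bounded in the same way. We may assume $n\ge4m$.

\subsubsection{The Change of Measure}\label{sec:tilt}

Dividing $G$ by $\sigma(P)$ leaves $R_n$ unchanged. After doing so, write $\psi=\psi_P$ and $\theta=T(P)$, so that $P\psi=0$ and $P\psi^2=1$. Let $0<t\le t_0$, with $t_0$ so small that $|t\psi|\le1/2$. Define
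\[
dQ=(1+t\psi)\,dP,\qquad \lambda=\frac{\log(1+t\psi)}t,\qquad S=\sum_{i=1}^n\{\lambda(Y_i)-Q\lambda\}.
\]
Let $\kappa=tQ\lambda$, $u=\sqrt{2\kappa}$ and $s^2=\mathrm{Var}_Q(\lambda)$. Taylor expansion gives $u=t\{1+O(t)\}$ and $s=1+O(t)$. The log likelihood ratio of the sample is $n\kappa+tS$, so every event $F$ satisfies
\begin{equation}\label{tilt}
{\Pr}_P(F)=e^{-n\kappa}\,\E_Q(e^{-tS};F).
\end{equation}

Let $\phi$ be the normal density, let $\Psi=\bPhi/\phi$, and put $\nu=ts\sqrt n$. The function $z\mapsto e^{-\nu z}1\{z>a\}$ has total variation $2e^{-\nu a}$. By the Berry--Esseen theorem, for every real $a$,
\begin{equation}\label{BE}
\E_Q\big(e^{-tS};S>as\sqrt n\big)=e^{-\nu a}\big\{\phi(a)\Psi(\nu+a)+O(n^{-1/2})\big\}.
\end{equation}

\subsubsection{Control of the Remainder Terms}

\begin{lemma}\label{lem:U}
Let $U$ be a U-statistic of order $l$, based on $N$ observations, whose kernel is bounded by $b$.
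\begin{itemize}
\item[(a)] \citep{hoef63} $\Pr(|U-\E U|>a)\le2\exp\{-\lfloor N/l\rfloor a^2/(2b^2)\}$.
\item[(b)] \citep[Proposition 2.3]{ag93} If the kernel is completely degenerate, then $\Pr(N|U/b|^{2/l}>a)\le C_l\exp(-c_la)$, where $C_l$ and $c_l$ depend only on $l$.
\end{itemize}
\end{lemma}

\begin{definition}
A nonnegative statistic $\Xi$ is tame if, for some constant $c_0>0$,
\begin{equation}\label{tame}
\E_Qe^{c_0\Xi}\le C\qquad\text{and}\qquad \sup_a\,\E_Q\big(e^{c_0\Xi};a\le S\le a+1\big)\le C/\sqrt n .
\end{equation}
\end{definition}

Constants are tame by the Berry--Esseen theorem. By convexity, a sum of a bounded number of tame statistics is tame.

\begin{lemma}\label{lem:tame}
Let $g$ be a symmetric kernel of order $m$ with $|g|\le C$, and let $g_1(y)=Q^{m-1}g(y,\cdot)$. Then the following statistics are tame:
\begin{gather*}
n\{(P_n^m-Q^m)g\}^2,\qquad n\,|(P_n^m-Q^m)g-m(P_n-Q)g_1|,\\
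\sum_{i=1}^n\{(P_n^{m-1}-Q^{m-1})g(Y_i,\cdot)\}^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Removing the terms with repeated indices changes each average by $O(1/n)$. It therefore suffices to treat $nU^2$, $n|U'|$ and $n^{-1}\sum_inU_{(i)}^2$. Here $U$ is a centered U-statistic, and $U'$ is a centered U-statistic whose first projection is zero. Given $Y_i$, the variable $U_{(i)}$ is a centered U-statistic of the other observations.

A U-statistic is the average of its versions on all subsamples of size $\lfloor n/2\rfloor$. By Jensen's inequality, in each of the three cases $e^{c_0\Xi}$ is at most an average of variables $e^{c_0\Xi'}$. Each $\Xi'$ is a subsample version of $nU^2$, $n|U'|$ or $nU_{(i)}^2$, and depends on at most $n/2+1$ observations.

For small $c_0$ we have $\E_Qe^{c_0\Xi'}\le C$. In the first and third cases this follows from Lemma~\ref{lem:U}(a). In the second, the Hoeffding decomposition has only components of orders $l\ge2$. Lemma~\ref{lem:U}(b) applies to each of them, because $|U/b|\le|U/b|^{2/l}$.

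Now condition on the observations on which $\Xi'$ depends. At least $n/4$ independent summands of $S$ remain. By the Berry--Esseen theorem, the conditional probability that $a\le S\le a+1$ is at most $C/\sqrt n$. Averaging proves \eqref{tame}.
\end{proof}

If $\Xi\ge1$ is tame and $K\ge1$, then
\begin{equation}\label{shell}
\E_Q\big(e^{c_0\Xi/2};\,|S|\le K\Xi^{3/2}\big)\le CK/\sqrt n .
\end{equation}
Indeed, on $\{l\le\Xi<l+1\}$ we have $e^{c_0\Xi/2}\le e^{-c_0l/2}e^{c_0\Xi}$, and the range of $S$ is covered by $CKl^{3/2}$ unit intervals. Summing \eqref{tame} over these intervals and over $l$ gives \eqref{shell}.

\subsubsection{Expansion of the Empirical Likelihood}

Apply Lemma~\ref{lem:tame} to each coordinate of the kernel $h(y_1,\ldots,y_m)/\prod_l\{1+t\psi(y_l)\}$. Apply it also, with order one, to the bounded functions
\[
\lambda,\qquad\psi^2,\qquad(\lambda-\psi)/t,\qquad(\lambda-\zeta)/t,\qquad\text{where }\zeta=\psi/(1+t\psi).
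\]
Let $\Xi$ be one plus the sum of the resulting statistics. This fixes $c_0$. Put
\[
D=(\Xi/n+\theta^2)^{1/2},\qquad L=S/n,\qquad M=u+\frac tu(L+\theta).
\]

\begin{lemma}\label{lem:exp}
If $d_0$ and $t_0$ are small enough, then on the event $\{D\le d_0\}$,
\[
R_n^2/n=M^2+O\{(t+D)D^2\},\qquad T(P_n)=M+O\{(t+D)^2\}.
\]
The implied constants do not depend on $d_0$ or $t_0$.
\end{lemma}

\begin{proof}
Write $\psi_i=\psi(Y_i)$, and let $V$ place mass $v_i=1/\{n(1+t\psi_i)\}$ at $Y_i$. Under $Q$, this is the importance sampling estimate of $P$. Put
\[
h_1(y)=P^{m-1}h(y,\cdot),\qquad b_i=(V^{m-1}-P^{m-1})h(Y_i,\cdot),\qquad z=V\psi=P_n\zeta .
\]
Since $Q\zeta=0$ and $Q\psi=t$, the definition of $\Xi$ gives
\begin{equation}\label{basic}
\begin{gathered}
|V^mh-H(P)|\le CD,\qquad n^{-1}\textstyle\sum_i|b_i|^2\le CD^2,\\
|V^mh-H(P)-m(V-P)h_1|\le CD^2,\qquad |L|\le D,\\
z=L+O(tD),\qquad P_n\psi=t+L+O(tD),\qquad P_n\psi^2=1+O(t+D).
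\end{gathered}
\end{equation}
It follows that $P_n\zeta^2$ and $V\psi^2$ also equal $1+O(t+D)$.

\emph{Step 1: the objective and the constraint.} For any weights $w$, let
\[
q_i=w_i/v_i,\qquad \Delta=n^{-1}\sum_i(q_i-1-\log q_i).
\]
Because $n^{-1}\sum_i(q_i-1)=tW\psi$, we have the identity
\begin{equation}\label{identity}
-\frac1n\sum_i\log(nw_i)=-\frac1n\sum_i\log(nv_i)+\Delta-tW\psi .
\end{equation}
The first term on the right equals $\kappa+tL$.

We use the inequalities $q-1-\log q\ge(\sqrt q-1)^2$ and $|q-1|\le(\sqrt q-1)^2+2|\sqrt q-1|$. The $b_i$ are bounded and $V$ has mass at most $2$. The Cauchy--Schwarz inequality therefore gives
\[
\sum_i|w_i-v_i|\le C\sqrt\Delta,\qquad\Big|\sum_i(w_i-v_i)b_i\Big|\le C(\Delta+D^2).
\]
Expanding $W^m$ around $V^m$ and using \eqref{basic},
\begin{align*}
H(W)&=V^mh+m(W-V)h_1+m\sum_i(w_i-v_i)b_i+O(\Delta)\\
&=H(P)+m(W-P)h_1+O(\Delta+D^2).
\end{align*}
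Also $|H(W)-H(P)|\le C(\sqrt\Delta+D)$. A Taylor expansion of $G$ now shows that, for all weights,
\begin{equation}\label{constraint}
T(W)=\theta+W\psi+O(\Delta+D^2).
\end{equation}
The uniform weights have $q_i=1+t\psi_i$ and $\Delta=O(t^2)$. For these weights, \eqref{basic} and \eqref{constraint} give the second claim of the lemma.

\emph{Step 2: a lower bound.} Let $\bar z=z+\theta$, which is $O(D)$, and suppose that $T(W)=0$. For $|a|\le1/2$ and $q>0$,
\[
q-1-\log q\ \ge\ a(q-1)+a+\log(1-a)\ \ge\ a(q-1)-a^2/2-|a|^3 .
\]
Take $a=-\bar z\zeta(Y_i)$ and $q=q_i$, and average over $i$. By \eqref{constraint},
\[
n^{-1}\sum_i(q_i-1)\zeta(Y_i)=W\psi-z=-\bar z+O(\Delta+D^2).
\]
Hence $(1+CD)\Delta\ge\bar z^2/2-C(t+D)D^2$, and so $\Delta\ge\bar z^2/2-C(t+D)D^2$. Also by \eqref{constraint}, $\Delta-tW\psi\ge t\theta+(1-Ct)\Delta-CtD^2$. Since $Ct<1$, \eqref{identity} yields
\begin{equation}\label{lower}
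\ell_n/n\ge\kappa+t(L+\theta)+\bar z^2/2-C(t+D)D^2 .
\end{equation}

\emph{Step 3: an upper bound.} For $|\alpha+\bar z|\le D$, consider
\[
w_i=\frac{v_i(1+\alpha\psi_i)}{1-tz+\alpha z}.
\]
These weights are positive, and they sum to one because $\sum_iv_i=1-tz$. They satisfy
\[
q_i=1+\alpha\psi_i+O\{(t+D)D\},\qquad W\psi=z+\alpha+O\{(t+D)D\}.
\]
Thus $\Delta=\alpha^2/2+O\{(t+D)D^2\}$, and \eqref{constraint} gives $T(W)=\bar z+\alpha+O\{(t+D)D\}$. By continuity, $T(W)=0$ at some $\alpha=-\bar z+O\{(t+D)D\}$. For this $\alpha$, \eqref{identity} and \eqref{constraint} give an upper bound that matches \eqref{lower}.

Finally, $\bar z=L+\theta+O(tD)$ and $2\kappa=u^2$, so
\[
2\ell_n/n=u^2+2t(L+\theta)+(L+\theta)^2+O\{(t+D)D^2\}.
\]
Since $t^2/u^2=1+O(t)$, the right side is $M^2+O\{(t+D)D^2\}$.
\end{proof}

\subsubsection{Completion of the Proof}

By continuity we can choose $t$ so that $u=x/\sqrt n$. Then $n\kappa=x^2/2$. Let $\eta=C_1(t+D)D^2/u$, with $C_1$ a large constant. We claim that on $\{D\le d_0\}$,
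\begin{equation}\label{sandwich}
L+\theta>\eta\ \Longrightarrow\ R_n>x,\qquad L+\theta<-\eta\ \Longrightarrow\ R_n\le x .
\end{equation}
We use Lemma~\ref{lem:exp}, together with $1/2\le t/u\le2$ and $\eta\ge C_1D^2/2$.

If $L+\theta>\eta$, then $M>u+\eta/2$ and $M^2>u^2+u\eta$. Hence $T(P_n)>0$ and $R_n^2>x^2$.

Now let $L+\theta<-\eta$. If $M\ge0$, then $M^2\le uM\le u^2-u\eta/2$, so $R_n^2<x^2$. Suppose instead that $M<0$ and $R_n>x$. Then $T(P_n)>0$, which forces $|M|\le C(t+D)^2$. Consequently
\[
u^2<C(t+D)^4+C(t+D)D^2\le u^2/2+C(t+D)D^2 .
\]
It follows that $|L+\theta|\le2(u+|M|)\le C(u+D^2)\le C(t+D)D^2/u$. This is a contradiction when $C_1$ is large, and \eqref{sandwich} is proved.

In both parts of the theorem, $|\theta|\le Cu$. If $t_0$ is small relative to $d_0$, then $D>d_0$ implies $\Xi>nd_0^2/2$. Since $|S|\le Cn$, we then have
\begin{equation}\label{large}
|S|\le C\Xi\quad\text{and}\quad t|S|\le c_0\Xi/2\qquad\text{on }\{D>d_0\}.
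\end{equation}

\emph{Part (i).} Here $|\theta|\le C/n$ and $nD^2\le2\Xi$. Let $F$ be the symmetric difference of $\{R_n>x\}$ and $\{S>0\}$. On $F\cap\{D\le d_0\}$, \eqref{sandwich} gives $|S|\le C+n\eta$. Since $u\ge n^{-1/2}$, this implies
\[
|S|\le C\Xi^{3/2},\qquad t|S|\le C(t+D)\Xi\le c_0\Xi/2 ,
\]
provided $d_0$ and $t_0$ are small. By \eqref{large} and \eqref{shell}, $\E_Q(e^{-tS};F)\le C/\sqrt n$. Then \eqref{tilt} and \eqref{BE} give
\[
{\Pr}_P(R_n>x)=e^{-x^2/2}\{\phi(0)\Psi(\nu)+O(n^{-1/2})\}.
\]
Now $\nu=x\{1+O(t)\}$. For $x\ge1$ we have $\Psi(x)\ge1/(2x)$, and for $z>0$ we have $|\Psi'(z)|\le z^{-2}$. Hence $\Psi(\nu)=\Psi(x)\{1+O(t)\}$. As $\bPhi(x)=e^{-x^2/2}\phi(0)\Psi(x)$, part (i) follows.

\emph{Part (ii).} On $\{R_n>x,\ D\le d_0\}$, \eqref{sandwich} and $|\theta|\le Cu$ give
\[
-tS\le nt|\theta|+C(t+D)(\Xi+n\theta^2)\le Cnu|\theta|+c_0\Xi .
\]
By \eqref{large}, the final bound also holds when $D>d_0$. Now apply \eqref{tilt} and \eqref{tame}.

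Replacing $G$ by $-G$ gives the statements for $-R_n$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

We first show that every alternative near the null hypothesis is a linear tilt of a null distribution.

\begin{lemma}\label{lem:proj}
If $\sigma(Q)\ge1/B$ and $0<T(Q)\le c$, then there are a distribution $P$ and a number $0<t'\le CT(Q)$ such that $T(P)=0$, $\sigma(P)\ge1/(2B)$ and $dQ=(1+t'\psi_P)\,dP$.
\end{lemma}

\begin{proof}
For a measurable function $a$ with $\sup|a|\le1/2$, let $P_a$ be the distribution proportional to $(1+a)^{-1}dQ$. By \eqref{lip}, for small $t'\ge0$ the map $a\mapsto t'\psi_{P_a}$ is a contraction of this ball in the supremum norm. Its fixed point is $O(t')$ and is Lipschitz in $t'$.

Let $P$ be the corresponding distribution. Then $dQ$ is proportional to $(1+t'\psi_P)\,dP$. Both measures have mass one, so they are equal. By \eqref{lip},
\[
T(P)=T(Q)-t'\sigma^2(Q)+O(t'^2),\qquad \sigma^2(P)=\sigma^2(Q)+O(t').
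\]
By continuity, $T(P)=0$ for some $t'$ in $(0,2T(Q)/\sigma^2(Q)]$.
\end{proof}

Take any sequence of alternatives $Q=Q_n$. We may pass to subsequences freely. Let $\epsilon_n=(x_n/\sqrt n)^{1/2}$. If $T(Q)\ge\epsilon_n$, then $\Pr_Q(R_n>x_n)\to1$ by \eqref{pinsker} and Lemma~\ref{lem:U}(a), and there is nothing to prove.

Otherwise, Lemma~\ref{lem:proj} puts us in the setting of Section~\ref{sec:tilt}, with $\theta=0$ and $t=t'\sigma(P)\to0$. Let $\mu=\sqrt n\,u$. Under $Q$, we have $D=O_P(n^{-1/2})$, and $\sqrt nM-\mu$ converges in distribution to $N(0,1)$. By Lemma~\ref{lem:exp}, $R_n^2=nM^2+o_P(1)$. The signs of $R_n$ and $M$ agree unless
\[
\sqrt n|M|\le C\sqrt n(t+D)^2=o_P(1+\mu),
\]
and the probability of this event tends to zero. Thus $R_n-\mu$ converges in distribution to $N(0,1)$.

Along a subsequence, $x_n-\mu\to a_*\in[-\infty,\infty]$, and then $\Pr_Q(R_n>x_n)\to\bPhi(a_*)$. We may assume $a_*>-\infty$. Fix $a<a'<a_*$. Since $\nu=\mu\{1+o(1)\}=o(\sqrt n)$, \eqref{tilt} and \eqref{BE} give
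\[
{\Pr}_P(S>as\sqrt n)=\bPhi(\mu+a)\exp\{o(1+\mu)\}.
\]
On $[\mu+a,\mu+a']$, the normal hazard $1/\Psi$ is at least a constant multiple of $1+\mu$. Hence, for large $n$,
\[
\bPhi(\mu+a)\ge e^{c(1+\mu)}\,\bPhi(\mu+a')\ge e^{c(1+\mu)}\,\bPhi(x_n),
\]
where $c$ depends on $a$ and $a'$. So the likelihood ratio test $\{S>as\sqrt n\}$ of $P$ against $Q$ eventually has larger size than $\varphi_n$. The Neyman--Pearson lemma gives
\[
\E_Q\varphi_n\le{\Pr}_Q(S>as\sqrt n)\to\bPhi(a).
\]
Letting $a\uparrow a_*$ completes the proof. \qed

\begin{remark}\label{rem:comp}
Lemma~\ref{lem:proj} also computes the test, provided $\sigma(P_n)$ is bounded below. If $|T(P_n)|>Cx/\sqrt n$, then \eqref{pinsker} already shows that $|R_n|>x$. Otherwise, apply the lemma to $Q=P_n$, changing the sign of $T$ if necessary. The resulting $P$ is a global minimizer in \eqref{EL}. To see this, use \eqref{identity} with $t\psi=t'\psi_P$, so that $V=P$. For feasible $W$, \eqref{lip} gives $|W\psi_P|\le C\Delta$, and hence $\Delta-t'W\psi_P\ge0$.

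The contraction, combined with bisection in $t'$, finds $P$ to accuracy $\epsilon$ in $O\{\log^2(1/\epsilon)\}$ iterations. For Kendall's tau, an iteration is a weighted count of concordant pairs and takes $O(n\log n)$ operations.
\end{remark}

\subsection{Proof of Theorems~\ref{thm:graph} and \ref{thm:partial}}

Let $\epsilon=\sqrt{\log p/n}$. By Lemma~\ref{lem:sine}, $2|\rho_{jj'}|/\pi\le|\tau_{jj'}|\le|\rho_{jj'}|$. By Lemma~\ref{lem:U}(a),
\begin{equation}\label{hoef}
\Pr(|\hat\tau_{jj'}-\tau_{jj'}|>4\epsilon)\le p^{-4+o(1)}.
\end{equation}
Outside this event, Assumption~\ref{a1} gives $|\hat\tau_{jj'}|\ge4.2\epsilon$ for an edge $(j,j')$. Since $\tau_{jj'}(P_n)=(1-1/n)\hat\tau_{jj'}$, \eqref{pinsker} then gives $|R_{jj'}|>x_p$ for large $n$. A union bound proves the first claim of Theorem~\ref{thm:graph}.

Next, $\sum_{j'}\rho_{jj'}^2=(\Sigma^2)_{jj}\le\Lambda_{\max}(\Sigma)$. By Assumption~\ref{a2}, at most $p^{1+\delta}$ pairs have $|\rho_{jj'}|>1/n$. By Assumption~\ref{a3} and Theorem~\ref{thm:tail}(ii), each non-edge among them is selected with probability at most $p^{-2+o(1)}$. Together they contribute $o(1)$. By Theorem~\ref{thm:tail}(i), every other non-edge is selected with probability $\{1+O(\epsilon)\}\,2f/\{p(p-1)\}$. Summing proves the second claim.

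For Theorem~\ref{thm:partial}, a non-edge $(j,j')$ can belong to $\tE$ only if $\cE_j\not\subseteq\hE_j$ or $|R_{jj'|\cE_j}|>x_p$. The first event has probability at most $dp^{-4+o(1)}$. By Remark~\ref{rem:partial} and Theorem~\ref{thm:tail}(i), the second has probability $\{1+O(\epsilon)\}\,2f/\{p(p-1)\}$. Summing gives the bound on false edges.

Finally, suppose that none of the events in \eqref{hoef} occurs. Then $|T_{jj'|A}(P_n)-T_{jj'|A}(P)|\le C\epsilon$ for all $j$, $j'$ and $A$, where $C$ depends only on $d$. If $C_d$ is large, \eqref{pinsker} shows that every edge passes the second stage. \qed

\subsection{Proof of Theorem~\ref{thm:jack}}

The statistic depends only on ranks, so we may work with the latent pair, which is spherically distributed. Reflecting its first coordinate preserves $P$, and reflecting both arguments of $h$ changes the sign of $h$. Hence $J_n$ is symmetrically distributed, $\gamma$ is odd under the reflection, and $\beta$ is even. Also $P\gamma^2=P\beta=1$. We use Section~\ref{sec:tilt} with $\psi=\gamma$.

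For a distribution $W$, write $Wh$ for the function $y\mapsto Wh(y,\cdot)$, and define
\[
v(W)=W(Wh)^2-\tau(W)^2,\qquad F(W)=\frac{\sin\{\pi\tau(W)/2\}}{\pi\sqrt{v(W)}} .
\]
We have $\hat\tau=\tau(P_n)+O(1/n)$ and $\hat\omega^2=4v(P_n)+O(1/n)$.

\subsubsection{The Exponent}

Since $Qh=\sqrt v\,(\gamma+t\beta)$ and odd functions integrate to zero,
\[
\tau(Q)=2t\sqrt v,\qquad v(Q)=v(1+a_1t^2),\qquad a_1=P\beta^2+2P(\gamma^2\beta)-4 .
\]
Therefore
\[
F(Q)=t-\Big(\frac{a_1}2+\frac{\pi^2v}6\Big)t^3+O(t^5),\qquad
\kappa=\frac{t^2}2+\frac{P\gamma^4}{12}\,t^4+O(t^6).
\]
Choose $t$ so that $F(Q)=x/\sqrt n$. Eliminating $t$ gives
\begin{equation}\label{exponent}
n\kappa=x^2/2-\Gamma x^4/n+O(x^6/n^2).
\end{equation}

If the coordinates are independent, transform them to uniform variables $y_1,y_2$ on $[-1,1]$. Then $g=y_1y_2$, $v=1/9$ and $\beta=\frac94(1-y_1^2)(1-y_2^2)$. Integration gives $P\beta^2=36/25$, $P(\gamma^2\beta)=9/25$ and $P\gamma^4=81/25$. Hence $\Gamma=13/20-\pi^2/54$.

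\subsubsection{The Prefactor}

At $Q$, the influence function of $\tau$ is $2\sqrt v(\gamma+t\beta-2t)$. That of $v(\cdot)$ is $v(\gamma^2+2\beta-3)+O(t)$. The partial derivatives of $F$ with respect to these two functionals are $1/(2\sqrt v)+O(t^2)$ and $-t/(2v)+O(t^3)$. So the influence function $\psi^F$ of $F$ at $Q$ satisfies, uniformly,
\[
\psi^F=\gamma-t\gamma^2/2-t/2+O(t^2)=\lambda-Q\lambda+O(t^2).
\]

Apply Lemma~\ref{lem:tame} to $h$, to the symmetrization of $h(y,y')h(y,y'')$, and to $(\psi^F-\lambda+Q\lambda)/t^2$. Let $\Xi$ be one plus the sum of the resulting statistics, and let $D^2=\Xi/n$. For $D\le d_0$, a Taylor expansion gives
\[
J_n/\sqrt n=x/\sqrt n+S/n+O(D^2+t^2D).
\]
For $D>d_0$ we have $|S|\le C\Xi$. Thus the events $\{J_n>x\}$ and $\{S>0\}$ agree unless
\begin{equation}\label{disagree}
|S|\le C_2\big(\Xi+t^2\sqrt{n\Xi}\big).
\end{equation}

Put $\epsilon=\sqrt n\,t^3$, and define $Z$ by $\E_Q(e^{-tS};J_n>x)=\phi(0)\Psi(x)Z$. On the event \eqref{disagree}, $t|S|\le c_0\Xi/2+C\epsilon^2$. By \eqref{BE}, and by \eqref{shell} with $K=C(1+t^2\sqrt n)$,
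\begin{equation}\label{Zup}
|Z-1|\le Ce^{C\epsilon^2}(t+\epsilon).
\end{equation}

We also need a lower bound on $Z$ when $\epsilon$ is not small. Let $K$ be a large constant, $a=C_2(K+t^2\sqrt{nK})$ and $I=(a,a+1/t]$. For small $t_0$, we have $I\subseteq[0,3\sqrt n]$. The Berry--Esseen theorem and \eqref{tame} give
\[
{\Pr}_Q(S\in I)\ge\frac{c}{t\sqrt n},\qquad {\Pr}_Q(S\in I,\ \Xi>K)\le\frac{Ce^{-c_0K}}{t\sqrt n},
\]
with $c$ and $C$ independent of $K$. Choose $K$ so that the second bound is at most half the first. On $\{S\in I,\ \Xi\le K\}$ we have $J_n>x$ and $tS\le C(1+\epsilon)$. Hence $Z\ge ce^{-C\epsilon}$.

Together with \eqref{Zup}, this gives $|\log Z|\le C(t+\epsilon+\epsilon^2)$. By \eqref{tilt},
\[
\log\{{\Pr}_P(J_n>x)/\bPhi(x)\}=x^2/2-n\kappa+\log Z .
\]
The theorem follows from \eqref{exponent}, because $t$, $\epsilon$, $\epsilon^2$ and $x^6/n^2$ are all $O\{(x/\sqrt n)(1+x^4/n)\}$. \qed

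\subsection{Proof of Corollary~\ref{cor:bh}}

Let $B=\log^2n$. For large $n$, a clipped null variable has mean at most $2Ke^{-B/K}\le1/n$ in absolute value, and variance at least $1/(2K)\ge B^{-2}$. The constant in Theorem~\ref{thm:tail} is a fixed power of $\log n$. Levels between $\alpha/N$ and $\alpha$ correspond to $1<x=O(1+n^{\xi/2})$. Hence every null p-value $\pi_i$ satisfies
\[
\Pr(\pi_i\le\alpha l/N)=\{1+o(1)\}\,\alpha l/N,\qquad\text{uniformly in $i$ and }1\le l\le N .
\]
Let $N_i$ be the number of rejections when $\pi_i$ is replaced by zero. It is independent of $\pi_i$. The false discovery rate therefore equals
\[
\sum_{i\ \mathrm{null}}\ \sum_{l=1}^N\frac1l\,\Pr(\pi_i\le\alpha l/N)\Pr(N_i=l)=\{1+o(1)\}\,\alpha N_0/N .
\]
This proves the corollary. \qed

\end{document}
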